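# The Convergence Exponent of FISTA Is Optimal in Parallel Time Unless All Circuits Can Be Sped Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the $l_1$-regularized least squares problem can be solved by an algorithm that knows the matrix, may preprocess it without limit, and may perform at each step any computation of polylogarithmic depth and quasi-polynomial size. Oracle lower bounds do not apply to such algorithms. We prove that every Boolean circuit of size $S$ and depth $D$ can be evaluated by solving one instance, of quasi-polynomial dimension, on which the fast iterative shrinkage-thresholding algorithm (FISTA) needs only $D\,\mathrm{polylog}\,S$ iterations. A dichotomy follows. Either the exponent 2 in the worst-case rate $\|\mathbf A\|^2\|\mathbf x^*\|^2/k^2$ cannot be improved, or, for every $\delta>0$, all circuits can be rewritten with quasi-polynomial size and depth $D^\delta\,\mathrm{polylog}\,S$. In the second case every exponent is attainable. The same alternative governs both factors of the bound $\sqrt\kappa\log(1/\varepsilon)$ for strongly convex instances. The results concern worst-case matrices and parallel time in a nonuniform model, up to polylogarithmic factors.

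**Key words.** iterative shrinkage-thresholding, linear inverse problem, $l_1$ regularization, global rate of convergence, parallel complexity, no-signaling proofs

**AMS subject classifications.** 90C25, 90C60, 68Q17, 65F22

## 1. Introduction.

A standard way to recover a signal or an image from indirect measurements $\mathbf b$ is to solve

$$\min_{\mathbf x}\{F(\mathbf x)\equiv\|\mathbf A\mathbf x-\mathbf b\|^2+\lambda\|\mathbf x\|_1\}.\tag{1.1}$$

The matrix $\mathbf A$ describes an instrument and a dictionary. It is usually known in advance and used with many data vectors. With a quadratic penalty in place of the $l_1$ norm, the solution would be a precomputed matrix times $\mathbf b$. Problem (1.1), in contrast, is solved by long chains of dependent steps. This paper asks how long these chains must be.

### 1.1. Background.

Extending the method of Nesterov [21], Beck and Teboulle [2] introduced FISTA. When $\|\mathbf A\|\le1$, and the Lipschitz constant is taken to be 2, their Theorem 4.4 gives

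$$F(\mathbf x_k)-F_*\le\frac{4\|\mathbf x_0-\mathbf x^*\|^2}{(k+1)^2}.\tag{1.2}$$

If also $\mathbf A^T\mathbf A\succeq\kappa^{-1}\mathbf I$, periodic restarts give relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations.

These rates are called optimal because of lower bounds for methods that learn the problem through gradients or matrix-vector products [19, 20]. But (1.1) is not a black box. The hard instances of [19] are least squares problems, and they are solved by a single multiplication once the matrix has been preprocessed. Such bounds leave open whether a better global rate can be obtained by preconditioning [9], by splitting or Newton methods that solve linear systems, or by a network trained for the given matrix [12].

### 1.2. Contribution.

We take up the question of [2], whether the global rate can be improved while the steps remain cheap, with FISTA as the method to beat. A step may now be *any* computation of polylogarithmic depth and quasi-polynomial size, depending arbitrarily on $\mathbf A$ and $\lambda$. With polynomially many digits of precision, this includes a two-step shrinkage iteration [3], a matrix inversion [6], and a layer of a thresholding network of polynomial width.

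Our main result is an unconditional simulation theorem. A circuit of size $S$ and depth $D$ can be encoded in an instance of (1.1) of dimension $2^{O(\log^2S)}$ with

$$\|\mathbf A\|\le1,\qquad\|\mathbf x^*\|\le1,\qquad\sqrt\kappa\le D(\log S)^{O(1)}.$$

The input of the circuit enters only through $\mathbf b$, and its output can be read from any point with $F(\mathbf x)-F_*\le1/\kappa$ (Theorem 4.1). Thus FISTA, run for the number of iterations prescribed by (1.2), simulates any parallel computation with polylogarithmic slowdown.

Consider now the following hypothesis.

> **(H)** For some $\delta>0$, circuits of size $S$ and depth $D$ cannot in general be rewritten with quasi-polynomial size and depth $D^\delta(\log S)^{O(1)}$.

If (H) failed, every polynomial-time problem on $n$ bits would have quasi-polynomial circuits of depth $O(n^\delta)$ for every $\delta>0$. For comparison, the classical general depth reduction gives depth $O(S/\log S)$ [23]. We prove the following.

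- The exponent 2 in (1.2) is the best possible in our model *if and only if* (H) holds. Otherwise every exponent is attainable (Theorem 5.2).
- Under (H), neither exponent in $\sqrt\kappa\log(1/\varepsilon)$ can be lowered, and the product cannot be replaced by a sum (Theorems 4.3 and 5.2).
- For circuits of polylogarithmic width the instances have polynomial dimension. This gives a version of the result for solvers of polynomial size (Corollary 5.3).

By the equivalence, an unconditional proof of optimality in this model would prove (H). Our statements concern depth, not the total number of arithmetic operations, and the matrices we construct are not blur operators.

The difficulty is to make $\sqrt\kappa$ nearly *linear* in $D$. An encoding with $\sqrt\kappa=D^c$ would exclude only exponents above $2c$. Writing gates as linear inequalities lets errors double at each layer. Encodings by locally consistent distributions accumulate errors additively, but in total variation. Converting total variation to the Euclidean norm costs the square root of the number of outcomes, which is again a power of $D$. We avoid this loss by arranging that each constraint merges only polylogarithmically many outcomes, and that the analysis uses only events with polylogarithmically many outcomes.

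### 1.3. Some related lower bounds and hardness results.

Oracle lower bounds that allow many parallel queries appear in [4, 7]. They rely on hiding the objective from the algorithm. Recent work [16, 18, 22] obtains rates near $1/k^3$ when the Euclidean radius is replaced by an $l_1$ radius. That radius can be much larger, so those results are consistent with ours.

Linear programming is P-complete [8], also in approximate form [25]. The closest earlier work is that of Kalai, Raz, and Regev [14]. They use the no-signaling proofs of [15] to show that approximation remains hard when the polyhedron is fixed in advance. To our knowledge, these reductions do not give Euclidean parameters that match the rate of an algorithm.

Several of our ingredients are borrowed. Reductions that preserve a polynomial speedup are the subject of Condon's strict P-completeness [5]. Harrow, Hassidim, and Lloyd [13] argue in a similar way that the dependence of their quantum linear solver on the condition number is nearly optimal. Lemma 2.2 is the sumcheck arithmetization of [11, 17]. Tables of local marginals go back to [26]. The induction on the event that several random values of a low-degree encoding are correct comes from [15]. Geometric weights, which we use in section 4.2, serve to embed circuits in quadratic programs in [10]. What is new is the Euclidean estimate of Theorem 3.3 and the matching bounds derived from it.

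### 1.4. Outline of the paper.

Section 2 fixes the model and collects the tools. Section 3 encodes a circuit as a nonnegative linear system with a good error bound. Section 4 turns this system into instances of (1.1), and section 5 derives the optimality statements.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_{\min}(\mathbf A)=\min_{\|\mathbf x\|=1}\|\mathbf A\mathbf x\|$. We write $\mathbf x=\mathbf x_+-\mathbf x_-$ for the splitting into positive and negative parts, and $\mathbf 1$ for the vector of ones. Logarithms are in base 2.

## 2. The model and the basic tools.

We first say what a solver is and check that FISTA is one. We then prove two lemmas on which the construction rests.

### 2.1. Circuits and solvers.

Circuits are Boolean, with arbitrary gates of fan-in at most two. The size counts all nodes, including inputs, and is taken to be at least 4. The depth is taken to be at least 1. Multiplication, comparison, and iterated addition of binary numbers have circuits of polynomial size and logarithmic depth [27].

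For $N\ge4$, a circuit is of *type* $(k,N,c)$ if

$$\text{depth}\le k(\log N)^c,\qquad\text{size}\le2^{(\log N)^c}.$$

A matrix, vector, or number has *size* $N$ if its dimensions are at most $N$ and its entries have the form $j2^{-N}$ with integers $|j|\le2^{2N}$. Data of size $N$ also have every larger size.

We normalize (1.1) by $\|\mathbf A\|\le1$ and $\lambda\ge0$. Fix $(\mathbf A,\lambda)$ of size $N$. A vector $\mathbf b$ of size $N$ is *admissible* if (1.1) has a minimizer of norm at most 1. An *$\varepsilon$-solver* is a circuit that maps the digits of each admissible $\mathbf b$ to the fixed-point digits of some $\mathbf x$ with $F(\mathbf x)-F_*\le\varepsilon$. The circuit may depend in any way on $\mathbf A,\lambda,N,\varepsilon$.

**Definition 2.1.** An exponent $p>0$ is *attainable* if there is a constant $c$ such that, for all $N\ge4$ and all real $k\in[1,N]$, every $(\mathbf A,\lambda)$ of size $N$ has a $k^{-p}$-solver of type $(k,N,c)$.

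A circuit $C$ is *layered*, of width $W$ and depth $D$, if it consists of layers $0,\dots,D$ of $W$ nodes each, with the following properties. Layer 0 holds the input bits and constants. Each later node is a function of two nodes of the preceding layer. All nodes of layer $D$ hold the output bit $C(u)$.

A one-output circuit of size $S$ and depth $D$ has a layered form of width $S$ and depth $D+1$. Indeed, one may recompute every node from the preceding layer $D$ times, copying the inputs, and then broadcast the output.

### 2.2. FISTA as a circuit.

**Lemma 2.1.** *Let $(\mathbf A,\lambda)$ have size $N$ and let $0<\varepsilon\le1$. There is an $\varepsilon$-solver of depth $O(k\log(Nk))$ and size $(Nk)^{O(1)}$ with $k=O(\varepsilon^{-1/2})$. If $\sigma_{\min}(\mathbf A)\ge\mu>0$, one may take $k=O(\mu^{-1}\log(2/\varepsilon))$. In particular, the exponent 2 is attainable.*

*Proof.* Start at $\mathbf x_0=\mathbf 0$. In exact arithmetic, the first value of $k$ gives accuracy $\varepsilon/2$ by (1.2). In the second case,

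$$F(\mathbf x)-F_*\ge\mu^2\|\mathbf x-\mathbf x^*\|^2.\tag{2.1}$$

Hence $\lceil4/\mu\rceil$ iterations halve the distance to $\mathbf x^*$, and $O(\log(2/\varepsilon))$ restarts suffice.

An iteration applies a nonexpansive map to $\mathbf x_j+\beta_j(\mathbf x_j-\mathbf x_{j-1})$, where $\beta_j\in[0,1)$ is independent of $\mathbf b$. So the largest earlier error grows by a factor of at most 3 per iteration. The iterates, and the Lipschitz constant of $F$ on a ball containing them, are bounded by $2^{O(k+N)}$. It follows that $O(k+N)$ digits suffice. Each iteration then has depth $O(\log(Nk))$. ∎

### 2.3. Two basic lemmas.

The first lemma replaces the layers of a circuit by polynomials of low degree, each determined locally by its predecessor.

**Lemma 2.2.** *Let $h\ge2$ and $m\ge1$ be integers, and let $C$ be layered, of width at most $h^m$ and depth $D$. Let $\mathbb F$ be a field of characteristic 2 with $q>2h$ elements. Put*

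$$M=3m,\qquad d=2h-2,\qquad T=(2m+1)D.$$

*For each input $u$ there are polynomials $f_0,\dots,f_T$ on $\mathbb F^M$, of degree at most $d$ in each variable, with the following properties.*

(i) *For fixed $z$, the value $f_0(z)$ is an affine function of $u$ over $\mathbb F$.*

(ii) *For $1\le t\le T$ and $z\in\mathbb F^M$, there are points $\zeta^1,\dots,\zeta^h\in\mathbb F^M$ and a map $G:\mathbb F^h\to\mathbb F$, depending on $(t,z)$ but not on $u$, such that*

$$f_t(z)=G\big(f_{t-1}(\zeta^1),\dots,f_{t-1}(\zeta^h)\big).$$

(iii) *The polynomial $f_T$ is the constant $C(u)$.*

*Proof.* Choose $H\subset\mathbb F$ with $h$ elements. Duplicating nodes if necessary, index each layer by $H^m$. Let $\Lambda_i$ be the polynomial of degree at most $h-1$ in each variable that interpolates the values of layer $i$.

Define $E_i(z,z',z'';a,a')$ by interpolation, with degree at most $h-1$ in each of its first $3m$ variables and at most 1 in each of $a,a'$. On $H^{3m}\times\{0,1\}^2$ it equals the gate of node $z$ applied to $(a,a')$ if $(z',z'')$ is the ordered pair of parents of $z$, and it equals 0 otherwise. Then

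$$\Lambda_i(z)=\sum_{z',z''\in H^m}E_i\big(z,z',z'';\Lambda_{i-1}(z'),\Lambda_{i-1}(z'')\big)\qquad(z\in\mathbb F^m),$$

because both sides agree on $H^m$ and have degree at most $h-1$ in each coordinate of $z$.

Regard $\Lambda_i$ as a polynomial in $(z,z',z'')$ that ignores $z',z''$, and start with $f_0=\Lambda_0$. We pass from $\Lambda_{i-1}$ to $\Lambda_i$ in $2m+1$ steps. The first step forms the summand above, which has degree at most $d$ in each variable. Each of its values uses two values of $\Lambda_{i-1}$. Each further step sums over $H$ in one coordinate of $(z',z'')$, and uses $h$ values of the preceding polynomial. This proves (ii). Linearity of interpolation gives (i), and (iii) holds because the last layer is constant. ∎

The second lemma concerns linear constraints between marginals. Let $\omega$ be uniformly distributed on a finite power of $\mathbb F$.

A *view* $v$ consists of a set $I_v$ of coordinates of $\omega$, which it *sees*, and a finite set $\Sigma_v$ of *answers*. A *table* at $v$ is a real function $y_v(\omega,a)$, $a\in\Sigma_v$, that depends on $\omega$ only through the coordinates in $I_v$. An *event* at $v$ is a family of sets $\mathcal E(\omega)\subset\Sigma_v$. We put

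$$\|y_v\|^2=\mathbb E_\omega\sum_a y_v(\omega,a)^2,\qquad y_v(\mathcal E)=\mathbb E_\omega\sum_{a\in\mathcal E(\omega)}y_v(\omega,a).$$

A *link* $e:v\to v'$ is a family of maps $\pi_\omega:\Sigma_v\to\Sigma_{v'}$ depending only on the coordinates in $I_v\cup I_{v'}$. Its *residual* is

$$\rho_e(\omega,a')=y_{v'}(\omega,a')-\sum_{a:\ \pi_\omega(a)=a'}y_v(\omega,a),$$

and it is normed like a table.

**Lemma 2.3.** *Let $Q\ge1$, and suppose that all fibers of all the maps $\pi_\omega$ have at most $Q$ elements. Then*

$$\|\rho_e\|^2\le2Q\big(\|y_v\|^2+\|y_{v'}\|^2\big).\tag{2.2}$$

*If $\mathcal E$ is an event at $v'$ with $|\mathcal E(\omega)|\le Q$ for all $\omega$, then*

$$|y_{v'}(\mathcal E)-y_v(\pi^{-1}\mathcal E)|\le\Delta_e:=\sqrt Q\,\|\rho_e\|.\tag{2.3}$$

*Proof.* For (2.2), apply the Cauchy–Schwarz inequality on each fiber and use that the fibers are disjoint. The difference in (2.3) equals $\mathbb E_\omega\sum_{a'\in\mathcal E(\omega)}\rho_e(\omega,a')$, and the same inequality applies. ∎

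## 3. A nonnegative linear system that evaluates a circuit.

Let $C,h,m,M,d,T$ be as in Lemma 2.2. Let $q$ be the least power of 4 with $q\ge(6mh)^2$, so that $q\ge256$. Set

$$Q=q^{2h^2},\qquad\theta=\frac{Md}{q}\le q^{-1/2},\qquad\nu=\min\{j\in\mathbb N:\ q^j\ge(QD)^4\}.\tag{3.1}$$

In the main application $h=2$, and $Q$ is polylogarithmic in the width.

### 3.1. The construction.

We probe each $f_t$ at $\nu$ random points. The probes are numbered $r=1,\dots,\bar r$, where $\bar r=(T+1)\nu$, and probe $r$ belongs to level $t(r)=\lceil r/\nu\rceil-1$. Let $\omega=(\omega_1,\dots,\omega_{\bar r})$ consist of independent uniform points of $\mathbb F^M$.

Every view below has a *correct* answer, which depends on $u$ and on the coordinates that the view sees. The views and links themselves do not depend on $u$.

**Windows.** For $l\le r$ with $t(r)-t(l)\le1$, the view $[l,r]$ sees $\omega_l,\dots,\omega_r$. Its answers are the tuples $(a_l,\dots,a_r)$ of field elements, and the correct value of $a_j$ is $f_{t(j)}(\omega_j)$. If $l<r$, there are links to $[l+1,r]$ and to $[l,r-1]$, which delete $a_l$ and $a_r$, respectively. The window $[\bar r,\bar r]$ is linked to a *trivial* view, which sees nothing and has one answer.

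**Chains.** To each window $[l,r]$ with $t:=t(r)=t(l)+1$ we attach its own chain of views. Write $w=\omega_l$. Let $G,\zeta^1,\dots,\zeta^h$ be given by Lemma 2.2(ii) for $(t,\omega_r)$. The chain moves the points $\zeta^j$ to $w$, one coordinate at a time. For $j=1,\dots,h$, define

$$\begin{aligned}\beta^i_j&=f_{t-1}(w_1,\dots,w_i,\zeta^j_{i+1},\dots,\zeta^j_M),&&0\le i\le M,\\ \psi^i_j(s)&=f_{t-1}(w_1,\dots,w_{i-1},s,\zeta^j_{i+1},\dots,\zeta^j_M),&&1\le i\le M.\end{aligned}$$

All views of the chain see $\omega_{l+1},\dots,\omega_r$. In the following list, $\beta$ ranges over $\mathbb F^h$, and $\psi$ ranges over the $h$-tuples of univariate polynomials of degree at most $d$. The correct values of the $a_j$ are as before.

| View | Also sees | Answer | Correct last component |
|---|---|---|---|
| $Z$ | nothing | $(a_{l+1},\dots,a_{r-1},\beta)$ | $\beta^0$ |
| $U_i$, $0\le i\le M$ | $w_1,\dots,w_i$ | $(a_{l+1},\dots,a_r,\beta)$ | $\beta^i$ |
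| $P_i$, $1\le i\le M$ | $w_1,\dots,w_{i-1}$ | $(a_{l+1},\dots,a_r,\psi)$ | $\psi^i$ |

The chain has the following $2M+3$ links. Components that are not mentioned are left unchanged.

- $Z\to U_0$ inserts $a_r=G(\beta)$.
- $U_0\to[l+1,r]$ deletes $\beta$.
- $P_i\to U_{i-1}$ replaces $\psi$ by $(\psi_j(\zeta^j_i))_{j}$.
- $P_i\to U_i$ replaces $\psi$ by $(\psi_j(w_i))_j$.
- $[l,r]\to U_M$ replaces $a_l$ by $\beta=(a_l,\dots,a_l)$.

Every link maps the correct answer to the correct answer. All fibers have at most $q^{h(d+1)}\le Q$ elements.

**Constraints.** Let $y^u_v$ be the indicator of the correct answer at $v$. We require all link residuals to vanish. We add two *anchors*, with residuals $\rho_e=y_v-y_v^u$, at the window $[1,\nu]$ and at the trivial view. For these too we write $\Delta_e=\sqrt Q\|\rho_e\|$. The tables $y^u_v$ are nonnegative, have norm 1, and satisfy all the constraints.

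### 3.2. The error bound.

Fix $u$ and arbitrary *nonnegative* tables $y_v$. Let $\operatorname{good}(l,r)$ be the mass that $y_{[l,r]}$ gives to the correct answer. Let $\operatorname{bad}(l,r)$ be its mass on the event that $a_l,\dots,a_{r-1}$ are correct and $a_r$ is wrong.

The key fact is that each correct probe of the preceding level reduces the bad mass by the factor $\theta$.

**Lemma 3.1.** *Suppose that $t(r)=t(l)+1$, and let $\sigma_{l,r}$ be the sum of $\Delta_e$ over the links of the chain of $[l,r]$. Then*

$$\operatorname{bad}(l,r)\le\theta\operatorname{bad}(l+1,r)+2\sigma_{l,r}.$$

*Proof.* At $U_i$ and $P_i$, let $\mathcal B$ be the event that $a_{l+1},\dots,a_{r-1}$ are correct and $a_r$ is wrong. Let $\mathcal B^\circ\subset\mathcal B$ be the event that, in addition, the last component is correct. These events contain at most $q^{1+h(d+1)}\le Q$ answers, so (2.3) applies to them.

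The links joining $[l+1,r],U_0,P_1,U_1,\dots,P_i$ leave $a_{l+1},\dots,a_r$ unchanged. Applying (2.3) along them gives

$$y_{P_i}(\mathcal B)\le\operatorname{bad}(l+1,r)+\sigma_{l,r}.\tag{3.2}$$

If $\beta=\beta^0$, then $G(\beta)$ is the correct value of $a_r$. Hence $\mathcal B^\circ$ has empty preimage under $Z\to U_0$, and

$$y_{U_0}(\mathcal B^\circ)\le\Delta_{Z\to U_0}.\tag{3.3}$$

The link $P_i\to U_{i-1}$ maps $\mathcal B^\circ$ into $\mathcal B^\circ$. By nonnegativity,

$$y_{P_i}(\mathcal B^\circ)\le y_{U_{i-1}}(\mathcal B^\circ)+\Delta_{P_i\to U_{i-1}}.\tag{3.4}$$

The preimage of $\mathcal B^\circ$ under $P_i\to U_i$ consists of the answers in $\mathcal B$ with $\psi(w_i)=\psi^i(w_i)$. The table $y_{P_i}$, the event $\mathcal B$, and the tuple $\psi^i$ do not depend on $w_i$. For fixed $\psi\ne\psi^i$, the equality holds for at most $d$ of the $q$ values of $w_i$. Averaging first over $w_i$, and using nonnegativity again, we get

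$$y_{U_i}(\mathcal B^\circ)\le y_{P_i}(\mathcal B^\circ)+\frac dq\,y_{P_i}(\mathcal B)+\Delta_{P_i\to U_i}.\tag{3.5}$$

Finally, every component of $\beta^M$ is the correct value of $a_l$. So the preimage of $\mathcal B^\circ$ under $[l,r]\to U_M$ is the event that defines $\operatorname{bad}(l,r)$, and

$$\operatorname{bad}(l,r)\le y_{U_M}(\mathcal B^\circ)+\Delta_{[l,r]\to U_M}.\tag{3.6}$$

Add (3.3), (3.6), and (3.4)–(3.5) for $i=1,\dots,M$, and insert (3.2). The result is

$$\operatorname{bad}(l,r)\le\sigma_{l,r}+\theta\big(\operatorname{bad}(l+1,r)+\sigma_{l,r}\big).$$

Since $\theta\le1$, the claim follows. ∎

The next lemma shows that errors accumulate only additively along the computation.

**Lemma 3.2.** *With sums over all constraints $e$ and all views $v$,*

$$\big|\mathbb E_\omega\,y_{[\bar r,\bar r]}(\omega,1)-C(u)\big|\le2\sum_e\Delta_e+\theta^\nu\sqrt Q\sum_v\|y_v\|.\tag{3.7}$$

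*Proof.* For a window with $l<r$, (2.3) and nonnegativity give

$$\operatorname{good}(l,r)\ge\operatorname{good}(l,r-1)-\operatorname{bad}(l,r)-\Delta_{[l,r]\to[l,r-1]},\tag{3.8}$$

$$\operatorname{good}(l+1,r)\ge\operatorname{good}(l,r)-\Delta_{[l,r]\to[l+1,r]}.\tag{3.9}$$

Let $t(r)=t\ge1$ and $l=(t-1)\nu+1$. Apply Lemma 3.1 $\nu$ times, and bound $\operatorname{bad}(t\nu+1,r)$ by the Cauchy–Schwarz inequality. This yields

$$\operatorname{bad}(l,r)\le\theta^\nu\sqrt Q\,\|y_{[t\nu+1,r]}\|+2\sum_{j=l}^{t\nu}\sigma_{j,r}.\tag{3.10}$$

The first anchor $e$ gives $\operatorname{good}(1,\nu)\ge1-\Delta_e$. For $t=1,\dots,T$, append the probes of level $t$ one at a time, using (3.8) and (3.10). Then remove the probes of level $t-1$, using (3.9). At the end, remove all probes but the last.

No link between windows, no chain, and no norm $\|y_{[t\nu+1,r]}\|$ is used twice in this process. Let $\Delta'$ be the total loss, so that $\operatorname{good}(\bar r,\bar r)\ge1-\Delta'$.

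The two constraints at the trivial view have not been used. They show that the total mass of $y_{[\bar r,\bar r]}$ is at most $1+\Delta''$, where $\Delta''$ is the sum of their $\Delta_e$. Thus $\Delta'+\Delta''$ is at most the right-hand side of (3.7).

The correct answer at $[\bar r,\bar r]$ is $C(u)$. If $C(u)=1$, the mass of the answer 1 lies in $[1-\Delta',1+\Delta'']$. If $C(u)=0$, it lies in $[0,\Delta'+\Delta'']$. ∎

It remains to rescale the system and count its parts.

**Theorem 3.3.** *Let $C$ be layered, of width at most $h^m$ and depth $D$, and let $Q$ be as in (3.1). There are a power of two $K\le Q^2D\log^2(QD)$, a matrix $\mathbf B$ with $\|\mathbf B\|\le1/2$, a linear form $\varphi$ with $\|\varphi\|\le K$, and vectors $\mathbf c(u)$, all of size $N=(QD)^{O(m)}$, such that the following hold for every input $u$.*

(i) *There is $\mathbf x^u\ge\mathbf 0$ with $\|\mathbf x^u\|\le1$ and $\mathbf B\mathbf x^u=\mathbf c(u)$.*

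(ii) *Every $\mathbf x\ge\mathbf 0$ satisfies*

$$|\varphi(\mathbf x)-C(u)|\le K\|\mathbf B\mathbf x-\mathbf c(u)\|+\tfrac1{16}\|\mathbf x\|.\tag{3.11}$$

(iii) *Each entry of $\mathbf c(u)$ is a fixed number in $[0,1]$ times the indicator of a fixed system of at most $N$ affine equations in $u$ modulo 2.*

*Proof.* There are at most $2\nu\bar r\le8mD\nu^2$ windows. Each accounts for at most $6m+3$ views and $6m+5$ links. Including the trivial view and the anchors, the numbers of views and of constraints are at most $91m^2D\nu^2\le qD\nu^2$. Let $J$ be the least power of 4 with $J\ge qD\nu^2$.

Represent a table by its values, indexed by the coordinates in $I_v$ and the answer, multiplied by $q^{-|I_v|/2}$. Represent residuals in the same way. The norms of section 2.3 then become Euclidean norms, and the vector of all residuals takes the form

$$\boldsymbol\rho=\mathbf B_0\mathbf y-\mathbf c_0(u).$$

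Each view occurs in at most seven constraints, so (2.2) gives $\|\mathbf B_0\|^2\le14Q$. Define

$$\mathbf x=\frac{\mathbf y}{\sqrt J},\qquad\mathbf B=\frac{\mathbf B_0}{8\sqrt Q},\qquad\mathbf c(u)=\frac{\mathbf c_0(u)}{8\sqrt{QJ}},\qquad\varphi(\mathbf x)=\mathbb E_\omega\,y_{[\bar r,\bar r]}(\omega,1).$$

Then $\|\mathbf B\|\le1/2$ and $\|\varphi\|=\sqrt J$, and the tables $y^u_v$ give (i).

By the Cauchy–Schwarz inequality,

$$2\sum_e\Delta_e\le2\sqrt{QJ}\,\|\boldsymbol\rho\|=16QJ\,\|\mathbf B\mathbf x-\mathbf c(u)\|,\qquad\sum_v\|y_v\|\le J\|\mathbf x\|.$$

Since $\nu^2\le4^\nu\le q^{\nu/4}$ and $\sqrt Q\ge q^4$, we also have

$$\theta^\nu\sqrt Q\,J\le4qD\sqrt Q\,q^{-\nu/4}\le\frac{4q}{\sqrt Q}\le\frac1{16}.$$

Thus (3.7) gives (ii) with $K=16QJ$. The minimality of $\nu$ implies $q^\nu\le(QD)^5$, and hence $\nu\le\log(QD)$. Therefore $K\le64qQD\nu^2\le Q^2D\log^2(QD)$.

A table or residual depends on at most $2\nu M$ coordinates and has at most $q^{2\nu}Q$ answers. So the dimensions are at most $JQq^{2\nu(M+1)}=(QD)^{O(m)}$. All nonzero entries are signed powers of two, with exponents of magnitude $O(m\log(QD))$. This proves the bound on the size.

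Only the first anchor depends on $u$. Its entries test the equalities $a_r=f_0(\omega_r)$ for $r\le\nu$. Writing these in a basis of $\mathbb F$ over the field with two elements, and using Lemma 2.2(i), gives (iii). ∎

## 4. Simulating circuits by $l_1$ regularization.

We now pass to problem (1.1). The $l_1$ term enforces nonnegativity through the identity

$$\Big\|\gamma\mathbf x-\frac{\mathbf 1}{2\gamma}\Big\|^2+\|\mathbf x\|_1=\gamma^2\|\mathbf x\|^2+2\|\mathbf x_-\|_1+\text{const},\qquad\gamma>0.\tag{4.1}$$

Throughout this section $\lambda=1$, and circuits have one output.

### 4.1. Moderate accuracy.

**Theorem 4.1.** *Let $C$ be a circuit of size $S$ and depth $D$. There are $N$ and $\mu>0$ with*

$$N=2^{O(\log^2S)},\qquad1/\mu\le D(\log S)^{O(1)},$$

*and a matrix $\mathbf A$, a linear form $\varphi$, and admissible vectors $\mathbf b(u)$, all of size $N$, with the following properties.*

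(i) *$\|\mathbf A\|\le1$ and $\sigma_{\min}(\mathbf A)\ge\mu$.*

(ii) *The map $u\mapsto\mathbf b(u)$ has a circuit of depth $O(\log N)$ and size $N^{O(1)}$.*

(iii) *For the data $\mathbf b(u)$, every $\mathbf x$ with $F(\mathbf x)-F_*\le\mu^2$ satisfies $|\varphi(\mathbf x_+)-C(u)|\le1/4$.*

*If $a>0$ is fixed and $C$ is layered, of width at most $(\log D)^a$, the same holds with $N=D^{O(1)}$ and $1/\mu\le D^{1+o(1)}$ as $D\to\infty$.*

*Proof.* Apply Theorem 3.3 to the layered form of $C$, with $h=2$ and $m=\lceil\log S\rceil$. Then $Q=(\log S)^{O(1)}$. For the last assertion, take instead $h=\max\{2,\lceil(\log D)^{1/3}\rceil\}$ and $m=\lceil3a\rceil$. Then $\log Q=O((\log D)^{2/3}\log\log D)$, so $Q=D^{o(1)}$. In both cases put

$$\mu=\frac1{16K},\qquad\mathbf A=\begin{pmatrix}\mathbf B\\ \mu\mathbf I\end{pmatrix},\qquad\mathbf b(u)=\begin{pmatrix}\mathbf c(u)\\ \mathbf 1/(2\mu)\end{pmatrix}.$$

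The bounds on $N$ and $\mu$, as well as (i) and (ii), follow from Theorem 3.3.

By (4.1), $F$ differs by a constant from

$$\widetilde F(\mathbf x)=\|\mathbf B\mathbf x-\mathbf c(u)\|^2+\mu^2\|\mathbf x\|^2+2\|\mathbf x_-\|_1.$$

Since $\widetilde F(\mathbf x^u)\le\mu^2$, the minimizer has norm at most 1. Hence $\mathbf b(u)$ is admissible.

If $F(\mathbf x)-F_*\le\mu^2$, then $\widetilde F(\mathbf x)\le2\mu^2$. Consequently,

$$\|\mathbf x_+\|\le2,\qquad\|\mathbf x_-\|\le\mu^2,\qquad\|\mathbf B\mathbf x_+-\mathbf c(u)\|\le\sqrt2\,\mu+\mu^2/2\le2\mu.$$

Now (3.11) gives $|\varphi(\mathbf x_+)-C(u)|\le2K\mu+1/8=1/4$. ∎

By (1.2), FISTA reaches the accuracy in (iii) within $2/\mu\le D(\log S)^{O(1)}$ iterations.

*Remark 4.1.* The conclusion also holds if $2\|\mathbf x_-\|_1$ is replaced in $\widetilde F$ by the constraint $\mathbf x\ge\mathbf 0$, or by $\|\mathbf x_-\|^2$. In the latter case,

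$$\|\mathbf B\mathbf x_+-\mathbf c(u)\|\le\|\mathbf B\mathbf x-\mathbf c(u)\|+\|\mathbf x_-\|/2\le\sqrt{5/2}\,\mu,$$

and the objective has a 3-Lipschitz gradient. So the simulation is also available for nonnegative least squares and in the smooth unconstrained setting of [21].

### 4.2. High accuracy.

We next trade condition number for accuracy by cutting the circuit into slices and coupling the slices weakly. A *stage* is a map

$$\mathcal S_j(\mathbf y,\mathbf g)=\operatorname*{argmin}_{\mathbf z\ge\mathbf 0}\big\{\|\mathbf A_j\mathbf z-\mathbf C_j\mathbf y-\mathbf d_j\|^2+2\langle\mathbf g,\mathbf z\rangle\big\}.$$

Here $\mathbf y$ is the input and $\mathbf g$ is a perturbation. With $\mathbf A_j=\mathbf I/2$ and $\mathbf g=\mathbf 0$, a stage can compute the positive part of any affine function of $\mathbf y$.

**Lemma 4.2.** *Let $\Gamma\ge1$. If $\|\mathbf A_j\|\le1$, $\sigma_{\min}(\mathbf A_j)\ge1/\Gamma$, and $\|\mathbf C_j\|\le\Gamma$, then*

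$$\|\mathcal S_j(\mathbf y,\mathbf g)-\mathcal S_j(\mathbf y',\mathbf g')\|\le\Gamma^3\big(\|\mathbf y-\mathbf y'\|+\|\mathbf g-\mathbf g'\|\big).$$

*Proof.* Let $\mathbf z,\mathbf z'$ be the two minimizers. Adding their variational inequalities gives

$$\|\mathbf A_j(\mathbf z-\mathbf z')\|^2\le\big\langle\mathbf A_j^T\mathbf C_j(\mathbf y-\mathbf y')-(\mathbf g-\mathbf g'),\,\mathbf z-\mathbf z'\big\rangle,$$

and the claim follows. ∎

**Theorem 4.3.** *Let $C$ have size $S$ and depth $D$, and let $\tau\in\{1,\dots,D\}$. There are $\varepsilon>0$, a matrix $\mathbf A$, and admissible vectors $\mathbf b(u)$ depending affinely on $u$, such that $\mathbf A$ and $\mathbf b(u)$ have size $2^{O(\log^2S)}$ and*

$$\|\mathbf A\|\le1,\qquad\frac1{\sigma_{\min}(\mathbf A)}\le\tau(\log S)^{O(1)},\qquad\log\frac1\varepsilon=O\Big(\frac D\tau\log^2S\Big).$$

*For the data $\mathbf b(u)$ and every $\mathbf x$ with $F(\mathbf x)-F_*\le\varepsilon$, a fixed coordinate of $\mathbf x$, multiplied by a fixed power of two, is within $1/4$ of $C(u)$.*

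*Proof.* **Step 1: An exact cascade.** Cut the layered form of $C$ into $O(D/\tau)$ slices of depth at most $\tau$. For each slice, apply Theorem 3.3, with $h=2$ and $m=\lceil\log S\rceil$, to each of its $S$ output bits as a function of its $S$ input bits. Let $K\le\tau(\log S)^{O(1)}$ be the largest of the resulting constants, and put $\mu=1/(16K)$. Five unperturbed stages then compute a slice exactly.

1. For each equation in Theorem 3.3(iii), let $s$ be the integer sum of the input bits that occur in it. Compute $(s-i)_+$ for $i=0,\dots,S-1$. The truth value of the equation is an affine function of these numbers, with integer coefficients of magnitude at most 2.
2. Compute each conjunction of truth values $\chi_1,\dots,\chi_n$ as $(\chi_1+\dots+\chi_n-n+1)_+$. The vectors $\mathbf c$ are linear in the results.
3. Minimize $\|\mathbf B\mathbf z-\mathbf c\|^2+\mu^2\|\mathbf z\|^2$ over $\mathbf z\ge\mathbf 0$, for all $S$ output bits in a direct sum. Each minimum is at most $\mu^2$. By (3.11), $\varphi(\mathbf z)$ is within $1/8$ of the corresponding bit.
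4. For each bit, compute $\xi=(2-3\varphi(\mathbf z))_+$.
5. Compute $(1-\xi)_+$.

The last two stages return the exact bit whenever $\varphi(\mathbf z)$ is within $1/3$ of it.

Altogether we obtain $R=O(D/\tau)$ stages and a trajectory $\mathbf y_j=\mathcal S_j(\mathbf y_{j-1},\mathbf 0)$. It starts from layer 0, denoted by $\mathbf y_0$, and ends at $\mathbf y_R=C(u)\mathbf 1$. Each $\mathbf A_j$ satisfies $\sigma_{\min}(\mathbf A_j)\ge\mu$ and $\|\mathbf A_j\|\le3/5$.

Choose a power of two $\Gamma=2^{O(\log^2S)}$ that bounds $16$, $1/\mu$, and all of $\|\varphi\|$, $\|\mathbf C_j\|$, $\|\mathbf d_j\|$, and $\|\mathbf y_j\|+1$, for every input. Put $\eta=\Gamma^{-24}$ and $\gamma=\Gamma^{-14}$.

**Step 2: Small perturbations do not accumulate.** Suppose that $\|\mathbf g_j\|\le\eta$ for all $j$. Let $\mathbf z_0=\mathbf y_0$ and $\mathbf z_j=\mathcal S_j(\mathbf z_{j-1},\mathbf g_j)$. We claim that $\|\mathbf z_j-\mathbf y_j\|\le\Gamma^7\eta$ at the boundaries of all slices.

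Assume this at the start of a slice. By Lemma 4.2, the errors after its first four stages are at most $\Gamma^{11}\eta$, $\Gamma^{15}\eta$, $\Gamma^{19}\eta$, and $\Gamma^{23}\eta$. In particular, after the third stage each value of $\varphi$ has moved by at most $\Gamma^{20}\eta\le1/8$. The unperturbed last two stages would therefore still return the exact bits. Their perturbations change the result by at most $\Gamma^3(\Gamma^3\eta+\eta)\le\Gamma^7\eta$. This proves the claim, and also

$$\|\mathbf z_j-\mathbf y_j\|\le1/16\qquad(0\le j\le R).\tag{4.2}$$

**Step 3: A single convex problem.** For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_R)$, with $\mathbf x_0=\mathbf y_0$ fixed, define

$$\Phi(\mathbf x)=\sum_{j=1}^R\|\mathbf A_j\mathbf x_j-\gamma\mathbf C_j\mathbf x_{j-1}-\gamma^j\mathbf d_j\|^2+\gamma^2\|\mathbf x\|^2.$$

Given perturbations as in Step 2, put $\mathbf x_j=\gamma^j\mathbf z_j$ and $\mathbf r_j=\mathbf A_j\mathbf z_j-\mathbf C_j\mathbf z_{j-1}-\mathbf d_j$. Then

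$$\nabla_{\mathbf x_j}\Phi=2\gamma^j(\mathbf A_j^T\mathbf r_j+\mathbf g_j'),\qquad\mathbf g_j':=\gamma^2(\mathbf z_j-\mathbf C_{j+1}^T\mathbf r_{j+1}),$$

where the term with index $j+1$ is absent for $j=R$.

By (4.2), $\|\mathbf z_j\|\le\Gamma$ and $\|\mathbf r_j\|\le3\Gamma^2$. Hence $\|\mathbf g_j'\|\le\gamma^2\Gamma^4=\eta$. So $(\mathbf g_j)\mapsto(\mathbf g_j')$ is a continuous self-map of a product of closed balls. It has a fixed point by Brouwer's theorem.

Let $\mathbf x^*\ge\mathbf 0$ be the point associated with a fixed point. The optimality conditions of the stages say that $\nabla\Phi(\mathbf x^*)$ is nonnegative and vanishes on the support of $\mathbf x^*$. Its entries are at most $2\gamma(3\Gamma^2+1)\le2$. Therefore $\mathbf x^*$ minimizes the convex function $\Phi(\mathbf x)+2\|\mathbf x_-\|_1$.

By (4.1), this function equals an objective (1.1) up to a constant, with $\mathbf b$ affine in $u$. The matrix $\mathbf A$ is the block bidiagonal matrix with blocks $\mathbf A_j$ and $-\gamma\mathbf C_j$, stacked on $\gamma\mathbf I$. The data have size $2^{O(\log^2S)}$, and

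$$\|\mathbf A\|\le\tfrac35+\gamma\Gamma+\gamma\le1,\qquad\sigma_{\min}(\mathbf A)\ge\mu-\gamma\Gamma\ge\mu/2,\qquad\|\mathbf x^*\|\le\Gamma\sum_{j\ge1}\gamma^j\le1.$$

Finally, set $\varepsilon=(\mu\gamma^R/16)^2$, so that $\log(1/\varepsilon)=O(R\log\Gamma)$. By (2.1), accuracy $\varepsilon$ implies $\|\mathbf x-\mathbf x^*\|\le\gamma^R/8$. Together with (4.2), this puts every coordinate of $\gamma^{-R}\mathbf x_R$ within $1/4$ of $C(u)$. ∎

## 5. When FISTA is optimal.

For $\delta\in(0,1)$, consider the following statement.

> **(S$_\delta$)** There is a constant $c$ such that every circuit of size $S$ and depth $D$ computes the same function as some circuit of type $(D^\delta,S,c)$.

Hypothesis (H) says precisely that (S$_\delta$) fails for some $\delta$. It suffices to verify (S$_\delta$) for circuits with one output, since the outputs can be treated separately.

**Lemma 5.1.** *If (S$_\delta$) holds for one $\delta\in(0,1)$, then it holds for all $\delta\in(0,1)$.*

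*Proof.* Applying the statement twice gives size at most $2^{(\log S)^{c^2}}$ and depth at most $D^{\delta^2}(\log S)^{c+c^2}$. Thus (S$_\delta$) implies (S$_{\delta^2}$). Repeat this a finite number of times. ∎

We can now prove the dichotomy.

**Theorem 5.2.** *In the model of section 2.1, the following statements are equivalent.*

(a) *Some exponent $p>2$ is attainable.*

(b) *Every exponent is attainable.*

(c) *There are $s,\delta\in(0,1)$ and $c$ with the following property. For all $N\ge4$ and $k\in[1,N]$, every $(\mathbf A,\lambda)$ of size $N$ with $\sigma_{\min}(\mathbf A)\ge k^{-s}$ has a $2^{-k^{1-s}}$-solver of type $(k^\delta,N,c)$.*

(d) *Hypothesis (H) is false.*

*Proof.* Clearly (b) implies (a).

*(a) implies (d).* Given a circuit $C$, take the instance of Theorem 4.1 and put $k=\mu^{-2/p}$. Enlarge $N$, if necessary, so that $k\le N$. On input $u$, compute $\mathbf b(u)$, apply the $k^{-p}$-solver, and compare $\varphi(\mathbf x_+)$ with $1/2$. This computes $C(u)$.

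The last operation has depth logarithmic, and size polynomial, in $N$ and in the size of the solver. Since $\log N=O(\log^2S)$, the whole circuit has quasi-polynomial size and depth

$$\mu^{-2/p}(\log S)^{O(1)}\le D^{2/p}(\log S)^{O(1)}.$$

So (S$_{2/p}$) holds, and Lemma 5.1 gives (d).

*(c) implies (d).* Apply Theorem 4.3 with $\tau=\lceil D^s\rceil$. For a sufficiently large constant $c'$, the number $k=D(\log S)^{c'}$ satisfies

$$\sigma_{\min}(\mathbf A)\ge k^{-s},\qquad2^{-k^{1-s}}\le\varepsilon.$$

Enlarge $N$ so that $k\le N$. Composing the solver with the encoding and the decoding, as above, gives (S$_\delta$). Lemma 5.1 again gives (d).

*(d) implies (b) and (c).* Fix $p>2$. Lemma 2.1 gives a $k^{-p}$-solver of size $N^{O(1)}$ and depth $O(k^{p/2}\log N)$. Applying (S$_{2/p}$) to it shows that $p$, and hence every smaller exponent, is attainable. In the setting of (c), Lemma 2.1 gives size $N^{O(1)}$ and depth $O(k\log N)$. Applying (S$_\delta$) finishes the proof. ∎

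To interpret (c), write $\kappa=\sigma_{\min}(\mathbf A)^{-2}$, and consider solvers of quasi-polynomial size and depth

$$\kappa^{\alpha}\big(\log(1/\varepsilon)\big)^{\beta}(\log N)^{O(1)},\qquad\alpha,\beta\ge0.$$

In the setting of (c), the exponent of $k$ is at most $2\alpha s+\beta(1-s)$. If $\alpha<1/2$ or $\beta<1$, this is less than 1 for a suitable $s$. A bound $(\sqrt\kappa+\log(1/\varepsilon))(\log N)^{O(1)}$ gives (c) with $s=1/2$. Under (H), all these improvements of restarted FISTA are impossible.

Narrow circuits give a statement in which all sizes are polynomial and each step may have depth $N^{o(1)}$.

**Corollary 5.3.** *Suppose that, for some $p>2$, every $(\mathbf A,\lambda)$ of size $N$ has $k^{-p}$-solvers of size $N^{O(1)}$ and depth $kN^{o(1)}$, uniformly for $1\le k\le N$. Fix $a>0$. If $\Psi:\{0,1\}^W\to\{0,1\}^W$ has a circuit of size at most $(\log t)^a$, then its $t$-fold iterate has a circuit of size $t^{O(1)}$ and depth $t^{2/p+o(1)}$.*

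*Proof.* Each bit of the iterate has a layered circuit of width at most $(\log t)^a$ and depth $D$, where $t\le D\le t^{1+o(1)}$. Apply the last assertion of Theorem 4.1, and use the solver with $k=\mu^{-2/p}$. ∎

For example, $\Psi$ may be modular squaring, with the modulus included in the state. Such a solver would then give a polynomial parallel shortcut for the time-lock puzzle of [24] with moduli of any fixed polylogarithmic length.

*Remark 5.1.* The implications from solvers to circuits also hold for randomized solvers that succeed with probability at least $2/3$ on each admissible input. Following [1], take the majority of independent runs, in number proportional to the number of input bits of $C$, and fix random bits that work for all inputs.

Two questions remain open. The first is whether Theorem 4.1 holds with polynomial dimension for circuits of arbitrary width. The second is whether it holds for the operators of wavelet-based deblurring, whose additional structure our lower bounds do not address.
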